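# A Kernel-Function Infeasible Interior-Point Algorithm with Large Updates for General Convex Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Barriers built from kernel functions are defined through eigenvalues, which has confined them to symmetric cones. We construct them on every proper convex cone equipped with a logarithmically homogeneous self-concordant barrier of parameter $n$. The construction covers the power kernels $\psi_p$, $p\ge2$, and a two-scale variant, and it leads to a large-update infeasible algorithm. Assume that the starting point dominates an optimal pair with zero duality gap. Then the gap and the residuals are reduced by a factor $\varepsilon$ in $O(\sqrt n\log n\log(1/\varepsilon))$ iterations for $\psi_p$ with $p\approx\log n$, and in $O(\sqrt n\log(1/\varepsilon))$ iterations for the variant. Each iteration solves two linear systems with the same matrix, together with an auxiliary convex problem that does not involve the constraints. We assume that this problem is solved exactly, and we do not count its cost.

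**Keywords:** Conic Programming; Nonsymmetric Cones; Kernel Functions; Infeasible Interior-Point Methods; Large Updates

## 1. Introduction

We study the pair of conic problems

$$(P)\quad \min\{\langle c,x\rangle : Ax=b,\ x\in K\},$$

$$(D)\quad \max\{b^Ty : A^Ty+s=c,\ s\in K^*\}.$$

Here $A$ has full row rank, $K$ is a closed, pointed convex cone with nonempty interior, and $K^*$ is its dual. The cone $K$ comes with a logarithmically homogeneous self-concordant barrier $F$ of parameter $n$. In semidefinite programming (SDP), $F=-\log\det$ and $n$ is the order of the matrices.

Bouali and Kabbaj [1] used the kernel function

$$\psi_p(t)=\frac{t^2-1}{2}+\frac{t^{1-p}-1}{p-1}\tag{1}$$

with $p\in[0,1]$ in an infeasible method for SDP of the type introduced by Roos [2] and Mansouri and Roos [3]. Their iteration bound is $O(n\log(1/\varepsilon))$, and the recent unified analysis of Lee and Yun [4] has the same order in $n$. Gu and Roos [5] showed that the order of the per-step estimate behind this bound cannot be improved.

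The main benefit of kernel functions appears with large updates, where the barrier parameter is cut by a fixed factor. For linear optimization and SDP with a feasible start, Peng, Roos and Terlaky [6] lowered the classical factor $n$ in the large-update bound to $pn^{(p+1)/(2p)}$. This is $O(\sqrt n\log n)$ for $p\approx\log n$. Bai *et al.* [7] enlarged the class of kernels, and Vieira [8] treated all symmetric cones. These works apply the kernel to the eigenvalues of the Nesterov-Todd (NT) scaled iterate [9], which has no counterpart on a general cone.

For general cones, the factor $\sqrt n$ is attained by short-step, predictor-corrector and potential-reduction methods [10–14], and from infeasible starts by homogenization [15]. The classical large-update barrier method has the factor $n$ [16]. To our knowledge, the logarithmic kernel is the only one that has been extended to general cones.

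We show that eigenvalues are not needed. The barrier of $\psi_p$ is the conjugate of an average of difference quotients of $F$, and this description makes sense on every cone. Theorem 4 bounds the change of this barrier along a step using self-concordance alone. Theorem 7 then gives the bound of [6] for $p\ge2$ on every cone, from an infeasible start and without an embedding. It also gives the factor $\sqrt n$ for a variant of the kernel.

Theorem 7 needs Assumption (A) below and exact solutions of the auxiliary problem (4). It does not improve on the factor $\sqrt n$ of short-step methods. It brings large-update infeasible kernel methods to that level, on all cones.

For $x\in\operatorname{int}K$ we write $\|h\|_x=\langle F''(x)h,h\rangle^{1/2}$, and $\|\cdot\|_x^*$ is the dual norm. For $H\succ0$ we write $\|h\|_H=\langle Hh,h\rangle^{1/2}$. The symbol $\mathbb E[Y;\Omega]$ denotes the integral of a random variable $Y$ over an event $\Omega$. Probability serves only as notation for integrals, and the algorithm is deterministic. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

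## 2. The Statement of the Algorithm

Fix $e\in\operatorname{int}K$ and $\zeta>0$, and let

$$x^0=\zeta e,\qquad y^0=0,\qquad s^0=-\zeta F'(e),\qquad \mu^0=\zeta^2 .$$

**Assumption (A).** There is a feasible triple $(x^*,y^*,s^*)$ with $\langle s^*,x^*\rangle=0$, $x^0-x^*\in K$ and $s^0-s^*\in K^*$.

For SDP with $e=I$, this follows from the condition $\|X^*+S^*\|_2\le\zeta$ used in [1].

### 2.1. The Kernel Barrier on a General Cone

Choose $p\ge2$ and $M\in[1,\sqrt n]$, and put

$$\gamma=\frac{2}{p+1}\in\Big[\frac1p,\frac23\Big],\qquad \kappa=\frac{\sin\pi\gamma}{\pi}\in\Big[\frac\gamma3,\gamma\Big].$$

Let $W$ have the beta density $\kappa u^{\gamma-1}(1-u)^{-\gamma}$ on $(0,1)$. Let $\Lambda$ be independent of $W$ and equal to $1$ or $1/M$, each with probability $1/2$. Set $U=\Lambda W$. Given $\Lambda$, the density of $U$ is

$$\varphi_\Lambda(u)=\kappa u^{\gamma-1}(\Lambda-u)^{-\gamma},\qquad 0<u<\Lambda .\tag{2}$$

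The classical formula $\lambda^{-\gamma}=\kappa\int_0^\infty t^{-\gamma}(\lambda+t)^{-1}dt$, with the substitution $W=1/(1+t)$, gives for $\lambda>0$

$$\chi(\lambda):=\mathbb E\,\frac1{1+U(\lambda-1)}=\frac12\lambda^{-\gamma}+\frac12\Big(1+\frac{\lambda-1}{M}\Big)^{-\gamma}.\tag{3}$$

For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$ we define

$$\Phi(d)=\mathbb E\,\frac{F(x+Ud)-F(x)}{U},\qquad \Psi(x,s)=\frac12\max_{x+d\in K}\{-\langle s,d\rangle-\Phi(d)\}.\tag{4}$$

For SDP and $M=1$, $\Psi$ is exactly the usual barrier of $\psi_p$ (Lemma 2). The choice $M=\sqrt n$ gives the two-scale variant. It is modelled on the idea of Ai and Zhang [17] of weighting the components below and above the target differently, by a factor $\sqrt n$.

From now on, $d$ denotes the maximizer in (4), which is unique by Lemma 1. We put

$$g(u)=F'(x+ud)-F'(x),\quad q=\mathbb E\,\frac{g(U)}{U},\quad \sigma=\langle q,d\rangle^{1/2},\quad \rho=\Big(1+\frac\sigma M\Big)^{-1/p}.\tag{5}$$

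The scaling matrix is $H=F''(x)$ if $d=0$, and otherwise

$$H=\frac{\rho^2}{8}F''(x)+\frac{\tilde q\tilde q^T}{\langle\tilde q,d\rangle},\qquad \tilde q=q-\frac{\rho^2}{8}F''(x)d .\tag{6}$$

It satisfies $Hd=q$. Scalings obtained from a Hessian by a low-rank secant correction go back to Tunçel [11] and Myklebust and Tunçel [12].

If $K=K_1\times\dots\times K_N$ and $F=\sum F_j$, then (4) splits into one problem per block, with $\Psi=\sum\Psi_j$ and $\sigma^2=\sum\sigma_j^2$. We then take $H$ block diagonal, applying (5) and (6) to each block. Any such decomposition is allowed, including $N=1$.

### 2.2. The Perturbed Problems and the Search Directions

Let $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. The iterates are interior points satisfying

$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0\tag{7}$$

for some $\nu\in(0,1]$. Given $\mu>0$, we compute $d,q,\sigma,H$ at the pair $(x,s/\mu)$. The centering direction and the feasibility direction are the unique solutions of

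$$A\Delta^cx=0,\qquad A^T\Delta^cy+\Delta^cs=0,\qquad H\Delta^cx+\Delta^cs/\mu=q,\tag{8}$$

$$A\Delta^fx=r_b^0,\qquad A^T\Delta^fy+\Delta^fs=r_c^0,\qquad H\Delta^fx+\Delta^fs/\mu=0.\tag{9}$$

With $\omega=\|\Delta^fx\|_H$ and $\bar\sigma=\max\{\sigma,\sqrt{2n}\}$, the step lengths are

$$\alpha=\frac{c_1}{pM(1+\bar\sigma/M)^{1+1/p}},\qquad \beta=\min\Big\{\frac{2\alpha\bar\sigma}{\omega},\ \nu-\frac{\mu}{\zeta^2}\Big\}.\tag{10}$$

The first entry of the minimum is $+\infty$ if $\omega=0$. The absolute constant $c_1\in(0,1]$ is fixed in Corollary 5.

### 2.3. The Algorithm

Let $E_0=\max\{6n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$.

```
Input: ζ; p ≥ 2; M in [1, √n]; θ in (0,1); ε in (0, E0).
(x,y,s) := (x0,y0,s0);  μ := ζ²;  ν := 1;
while ν·E0 > ε do                                (main iteration)
    μ := (1−θ)μ;
    while Ψ(x, s/μ) > n or ν > μ/ζ² do           (inner iteration)
        solve (4), (8), (9) and compute α, β from (10);
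        (x,y,s) := (x,y,s) + αΔ^c(x,y,s) + βΔ^f(x,y,s);
        ν := ν − β;
    end
end
```

**Figure 1.** The large-update infeasible algorithm.

## 3. Some Technical Results

Let $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$. We recall three standard facts; see [10, Chapter 2] and [18, Section 4.1].

**(F1)** $F(tx)=F(x)-n\log t$, $\langle F'(x),x\rangle=-n$, and $n\ge1$. The function $F_*$ is a barrier of the same kind for $K^*$. If $s=-F'(x)$, then $s\in\operatorname{int}K^*$, $F_*'(s)=-x$ and $F_*''(s)=F''(x)^{-1}$.

**(F2)** If $\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and
$$(1-\|h\|_x)^2F''(x)\preceq F''(x+h)\preceq(1-\|h\|_x)^{-2}F''(x).$$

**(F3)** If $x+h\in\operatorname{int}K$, then $\langle F'(x+h)-F'(x),h\rangle\ge\|h\|_x^2/(1+\|h\|_x)$.

Facts (F2) and (F3) also hold for $F_*$. The function

$$B(x,s)=F(x)+F_*(s)+\langle s,x\rangle$$

is nonnegative and vanishes at $s=-F'(x)$.

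**Lemma 1.** *The maximum in (4) is attained at a unique $d$. It satisfies $x+d\in\operatorname{int}K$ and*

$$s=-\mathbb E\,F'(x+Ud).\tag{11}$$

*For every bounded random vector $S$ with values in $\operatorname{int}K^*$ and $\mathbb ES=s$,*

$$2\Psi(x,s)\le\mathbb E\,\frac{B(x,S)}{U},\tag{12}$$

*with equality for $S=-F'(x+Ud)$.*

*Proof.* The integrand of $\Phi$ is at least $\langle F'(x),d\rangle$. Hence $\Phi$ is well defined, and it is lower semicontinuous by Fatou's lemma. Where $x+d\in\operatorname{int}K$, it is smooth and strictly convex, with gradient $\mathbb EF'(x+Ud)$. For every admissible $d$ and $S$, the definition of $F_*$ gives

$$-\langle s,d\rangle-\Phi(d)=\mathbb E\,\frac{-\langle S,x+Ud\rangle-F(x+Ud)+\langle S,x\rangle+F(x)}{U}\le\mathbb E\,\frac{B(x,S)}{U}.\tag{13}$$

Apply (13) with $s/2$ in place of $s$. Take $S=-F'(x)$ on $\{U\le t\}$ and $S$ constant elsewhere. For small $t>0$ the required constant lies in $\operatorname{int}K^*$, so the right side is finite. Thus $\langle s,d\rangle+\Phi(d)\ge\frac12\langle s,d\rangle-\text{const}$, and the maximum in (4) is attained.

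Suppose that $x+d\in\partial K$ at a maximizer, and let $f(u)=F(x+ud)$. By (F2), $f''(u)\ge(1-u)^{-2}$, so $f'(u)\ge f'(0)-1+(1-u)^{-1}$. Since $\mathbb E(1-U)^{-1}=\infty$, the derivative $\mathbb Ef'(tU)$ of $t\mapsto\Phi(td)$ tends to $+\infty$ as $t\uparrow1$. By convexity, some $td$ with $t<1$ is then better than $d$, a contradiction.

Uniqueness and (11) follow. Finally, (13) gives (12), with equality for $S=-F'(x+Ud)$. ∎

The next lemma identifies $\Psi$ with a kernel barrier.

**Lemma 2.** *Let $\psi(t)$ be the value of $\Psi(1,t^2)$ for $K=\mathbb R_+$ and $F=-\log$. Then $\psi(1)=\psi'(1)=0$, $\psi''>1$, and $\psi$ tends to $\infty$ at $0$ and at $\infty$. If $M=1$, then $\psi=\psi_p$. For SDP, with $v_i=\lambda_i(XS)^{1/2}$,*

$$\Psi(X,S)=\sum_{i=1}^n\psi(v_i),\qquad \sigma^2=\sum_{i=1}^n\psi'(v_i)^2 .$$

*Proof.* Writing $d=\lambda-1$, we have
$$2\psi(t)=\max_{\lambda\ge0}\Big\{\int_1^\lambda\chi-t^2(\lambda-1)\Big\}.$$
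The maximizer solves $\chi(\lambda)=t^2$, and $\psi'(t)=t(1-\lambda)$. In particular $\psi(1)=\psi'(1)=0$. For $M=1$ we get $\lambda=t^{-p-1}$ and $\psi'(t)=t-t^{-p}$.

In general, $U\lambda\le1+U(\lambda-1)$ implies $\lambda|\chi'|\le\chi$, so $\psi''=1-\lambda+2\chi/|\chi'|>1$. Also $2\psi(0+)=\int_1^\infty\chi=\infty$.

For SDP, put $Z=I+X^{-1/2}dX^{-1/2}$. Equation (11) becomes $\chi(Z)=X^{1/2}SX^{1/2}$, and $q=X^{-1/2}(Z-I)\chi(Z)X^{-1/2}$. Both formulas follow by diagonalizing $Z$. ∎

On a one-dimensional block, the equation $Hd=q$ at $(x,s/\mu)$ forces $H=s/(\mu x)$. So for linear optimization with one block per variable, (8) is the usual kernel direction.

The following estimates hold for $K$ and for each block separately.

**Lemma 3.** *Let $J(u)=u\langle g(u),d\rangle$, so that $\mathbb E[J(U)/U^2]=\sigma^2$. Then:*

1. $0\le2\Psi(x,s)\le\sigma^2$.
2. $\langle s,x\rangle\le4\Psi(x,s)+2n$.
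3. $\Psi(x,ts)\le\Psi(x,s)+\frac12(t-1)\langle s,x\rangle$ *for $t\ge1$.*
4. $\rho\|d\|_x\le2\sigma$. *Hence $\langle\tilde q,d\rangle\ge\sigma^2/2$, and the matrix (6) satisfies $H\succeq\rho^2F''(x)/8$.*
5. $\|g(u)\|_x^*\le J(u)+\sqrt{J(u)}$ *and* $\|q\|_x^*\le\sigma+\sigma^2$.

*Proof.* 1) The point $0$ is admissible in (4), so $\Psi\ge0$. By $\Phi(d)\ge\langle F'(x),d\rangle$, (11) and $U\le1$, we have $2\Psi\le\mathbb E\langle g(U),d\rangle\le\sigma^2$.

2) Insert $-x/2$ in (4) and use $-\log(1-u/2)\le u$ on $[0,1]$.

3) Every admissible $d$ in (4) satisfies $-\langle s,d\rangle\le\langle s,x\rangle$.

4) Let $r=\|d\|_x$. By (F3) and (3),

$$\sigma^2\ge\mathbb E\frac{r^2}{1+Ur}\ge\frac{r^2}{2}\Big(1+\frac rM\Big)^{-\gamma}.$$

Hence $(1+r/M)^{1-\gamma/2}\le1+\sqrt2\sigma/M\le\sqrt2\rho^{-p}$. Since $\gamma/2=(1-\gamma/2)/p$, it follows that $(1+r/M)^{\gamma/2}\le\sqrt2/\rho$. The displayed inequality now gives $r\le2\sigma/\rho$.

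5) Apply (F3) to $F_*$ at the points $-F'(x)$ and $-F'(x+ud)$. With $t=\|g(u)\|_x^*$, this gives $t^2/(1+t)\le J(u)$, which implies the first bound. The second follows from $\mathbb E[J/U]\le\sigma^2$ and $\mathbb E[\sqrt J/U]\le\sigma$. ∎

## 4. Analysis of the Step

### 4.1. The Barrier after a Step

The central estimate replaces the eigenvalue arguments of the symmetric case.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, and let $d,q,\sigma,\rho,H$ be given by (4)–(6), with $K$ treated as a single block. If*

$$\ell:=\big(\|h\|_H^2+\|k\|_{H^{-1}}^2\big)^{1/2}\le\frac{c_0\rho}{p},$$

*then $x+h\in\operatorname{int}K$, $s+k\in\operatorname{int}K^*$, and*

$$\Psi(x+h,s+k)\le\Psi(x,s)-\frac{\langle q,h\rangle+\langle k,d\rangle}{2}+C_0\,pM\rho^{-p-1}\ell^2 .$$

*Proof.* Put

$$\eta=\frac\ell\rho\le c_0\gamma,\qquad R=\frac{1+\sigma}{\rho},\qquad \bar R=\frac{M+\sigma}{\rho}=M\rho^{-p-1},\qquad a=\frac1{16R}.$$

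Then $1\le R\le\bar R$ and $\|d\|_x\le2R$. We take $c_0$ small enough for the finitely many smallness conditions below. We will write $s+k$ as the mean of a perturbation of $-F'(x+Ud)$ and apply (12).

*Step 1: splitting the displacement.* We claim that for some $\xi\in\mathbb R$,

$$\|h\|_x=O(\eta),\qquad |\xi|=O(\eta/R),\qquad \|k-\xi q\|_x^*=O(\rho^2\eta).\tag{14}$$

The first bound follows from Lemma 3(4), and so we may assume $\|h\|_x\le1/4$. If $d=0$, take $\xi=0$. Otherwise write $k=Hz$ and let $\xi=\langle\tilde q,z\rangle/\langle\tilde q,d\rangle$. Then

$$\frac{\rho^2}{8}\|z\|_x^2+\xi^2\langle\tilde q,d\rangle\le\ell^2,\qquad k-\xi q=\frac{\rho^2}{8}F''(x)(z-\xi d).$$

By Lemma 3(4), $|\xi|\sigma\le\sqrt2\ell$ and $\|k-\xi q\|_x^*\le\rho\ell$. This proves (14) when $\sigma\ge1$. When $\sigma<1$, we have $\rho^2\ge1/2$, and Lemma 3(5) gives $\|\xi q\|_x^*\le2\sqrt2\ell$. In that case (14) holds with $\xi$ replaced by $0$.

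*Step 2: three events.* Let

$$\Omega_3=\{\Lambda\ge4a,\ U>2a\},\qquad \Omega_2=\Big\{\Lambda=\frac1M,\ \frac1{16\bar R}<U\le\frac1{8\bar R}\Big\}.$$

These events are disjoint. Let $\Omega_1$ be the complement of their union. Outside $\Omega_3$ we have $U\le4a$. By (F2),

$$\|ud\|_x\le\tfrac12\quad\text{and}\quad\|g(u)\|_x^*=O(uR)\qquad\text{for }0\le u\le4a.\tag{15}$$

We also have

$$\min\{1,(M/R)^\gamma\}\le2\rho^2.\tag{16}$$

Indeed, if $\sigma\le M$ then $\rho^2\ge1/2$. If $\sigma>M$, then $R\ge\bar R/2$, while $(M/\bar R)^\gamma=\rho^2$.

Since $\mathbb P(U\le t)\le\mathbb P(W\le Mt)\le\min\{1,2(Mt)^\gamma\}$, inequality (16) gives $\mathbb P(U\le t)=O(\rho^2(Rt)^\gamma)$ for $t\ge a$. Integrating against $t^{-j-1}$ and using $\gamma\le2/3$, we obtain

$$\mathbb P(U\le4a)=O(\rho^2),\qquad \mathbb E[U^{-j};U>a]=O(\rho^2R^j)\quad(j=1,2).\tag{17}$$

Lemma 3(5) gives $\|g\|_x^*\le1+2J$, and $\sigma\le\rho R$. Hence

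$$\mathbb E\big[\|g(U)\|_x^*\,U^{-2};\,U>a\big]=O(\rho^2R^2).\tag{18}$$

On $\Omega_2$, the variable $W$ ranges over $(\rho^{p+1}/16,\ \rho^{p+1}/8]$. Since $(p+1)\gamma=2$,

$$\mathbb P(\Omega_2)=\Theta(\gamma\rho^2).\tag{19}$$

*Step 3: the remainder.* Write $w=x+Ud$ and $S=-F'(w)$. Let

$$D(x,h)=F(x+h)-F(x)-\langle F'(x),h\rangle,$$

and define $D_*$ in the same way from $F_*$. By (F2), $D(x,h)=O(\eta^2)$.

We will construct a bounded random vector $Y$ with $\mathbb EY=k$ and $S+Y\in\operatorname{int}K^*$. Then $s+k=\mathbb E(S+Y)\in\operatorname{int}K^*$. Since $F_*'(S)=-w$,

$$B(x+h,S+Y)-B(x,S)=-\langle g(U),h\rangle-U\langle Y,d\rangle+\mathcal R,$$

where

$$\mathcal R=D(x,h)+D_*(S,Y)+\langle Y,h\rangle .$$

By Lemma 1, it therefore suffices to prove

$$\mathbb E[\mathcal R/U]\le O(p\bar R\rho^2\eta^2).\tag{20}$$

We will use the following identity, which comes from $F_*(-F'(w))=\langle F'(w),w\rangle-F(w)$:

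$$Y=F'(w)-F'(w+h')\ \Longrightarrow\ D_*(S,Y)=-\langle Y,h'\rangle-D(w,h').\tag{21}$$

*Step 4: the event $\Omega_1$.* Here we take $Y=F'(w)-F'(w+h)$. By (15) and (F2), $w+h\in\operatorname{int}K$ and $\|Y\|_x^*=O(\eta)$. By (21) and (F2),

$$\begin{aligned}\mathcal R&=D(x,h)-D(w,h)\\&=\int_0^1(1-t)\big\langle\big(F''(x+th)-F''(x+th+Ud)\big)h,h\big\rangle\,dt\le O(UR\eta^2).\end{aligned}$$

Thus (17) gives

$$\|\mathbb E[Y;\Omega_1]\|_x^*=O(\rho^2\eta),\qquad \mathbb E[\mathcal R/U;\Omega_1]\le O(R\rho^2\eta^2).\tag{22}$$

*Step 5: the event $\Omega_3$.* Here $F''(w)$ need not be comparable to $F''(x)$, so we move $w$ only along the segment from $x$ to $x+d$. Let $\delta=-\xi/(1-\gamma)$. Then $|\delta|=O(\eta/R)$, and we may assume $|\delta|\le a/2$. Put

$$U'=U+\delta(1-U/\Lambda),\qquad Y=F'(w)-F'(x+U'd)=g(U)-g(U').$$

On $\Omega_3$ we have $3a/2\le U'<\Lambda$, so $x+U'd\in\operatorname{int}K$.

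Both $U'-U$ and $-\langle Y,d\rangle$ have the sign of $\delta$, and $|U'-U|\le|\delta|$. So (21) gives $D_*(S,Y)\le-\delta\langle Y,d\rangle$, and

$$\mathcal R\le D(x,h)+\langle Y,h-\delta d\rangle,\qquad \|h-\delta d\|_x=O(\eta).\tag{23}$$

Condition on a value $\Lambda\ge4a$. The variable $U'=\delta+(\Lambda-\delta)W$ has density

$$\kappa(u-\delta)^{\gamma-1}(\Lambda-u)^{-\gamma}=\varphi_\Lambda(u)\,(1-\delta/u)^{\gamma-1}\qquad(a<u<\Lambda).$$

The condition $U>2a$ is equivalent to $U'>a'$, for a number $a'$ with $|a'-2a|\le|\delta|$. At $U'=u$ we have $1/U=u^{-1}(1-\delta/\Lambda)(1-\delta/u)^{-1}$. Consequently,

$$\mathbb E[Y;U>2a\mid\Lambda]=\int_{2a}^\Lambda g(u)\Big[1-\Big(1-\frac\delta u\Big)^{\gamma-1}\Big]\varphi_\Lambda(u)\,du+I_1,$$

$$\mathbb E\Big[\frac YU;U>2a\,\Big|\,\Lambda\Big]=\int_{2a}^\Lambda\frac{g(u)}{u}\Big[1-\Big(1-\frac\delta\Lambda\Big)\Big(1-\frac\delta u\Big)^{\gamma-2}\Big]\varphi_\Lambda(u)\,du+I_2,$$

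where $I_1$ and $I_2$ are the contributions of $g(U')$ from the interval between $2a$ and $a'$.

On that interval, $\|g(u)\|_x^*=O(1)$ by (15), and $\varphi_\Lambda(u)=O(R(a/\Lambda)^\gamma)=O(\rho^2R)$ by (2) and (16). Hence $\|I_1\|_x^*=O(\rho^2\eta)$ and $\|I_2\|_x^*=O(\rho^2R\eta)$.

The first square bracket equals $\xi/u+O(\delta^2/u^2)$, and the second is $O(|\delta|/u)$. Averaging over $\Lambda$ and using (18), we find

$$\big\|\mathbb E[Y;\Omega_3]-\xi\,\mathbb E[g(U)/U;\Omega_3]\big\|_x^*=O(\rho^2\eta),\qquad \|\mathbb E[Y/U;\Omega_3]\|_x^*=O(\rho^2R\eta).$$

By (15) and (17), $\|q-\mathbb E[g(U)/U;\Omega_3]\|_x^*=O(\rho^2R)$. Together with (14), (17) and (23), this yields

$$\|\mathbb E[Y;\Omega_3]-\xi q\|_x^*=O(\rho^2\eta),\qquad \mathbb E[\mathcal R/U;\Omega_3]\le O(R\rho^2\eta^2).\tag{24}$$

*Step 6: the event $\Omega_2$.* Here we let $Y$ be the constant that makes $\mathbb EY=k$:

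$$Y=\frac{k-\mathbb E[Y;\Omega_1\cup\Omega_3]}{\mathbb P(\Omega_2)}.$$

By (14), (19), (22) and (24), $\|Y\|_x^*=O(\eta/\gamma)$. We may assume that this is at most $1/4$.

By (15), $F_*''(S)=F''(w)^{-1}\preceq4F''(x)^{-1}$ on $\Omega_2$. So (F2), applied to $F_*$, gives $S+Y\in\operatorname{int}K^*$ and $\mathcal R\le O(\eta^2/\gamma^2)$. Since $1/U\le16\bar R$ on $\Omega_2$, (19) gives

$$\mathbb E[\mathcal R/U;\Omega_2]\le O(\bar R\rho^2\eta^2/\gamma).$$

Adding (22) and (24) proves (20). ∎

**Corollary 5.** *Let $c_1=\min\{1,\ c_0/5,\ 1/(72C_0)\}$. For any block decomposition, an inner iteration produces interior points satisfying (7), and the new value of $\Psi=\Psi(x,s/\mu)$ satisfies*

$$\Psi^+\le\Psi-\frac{\alpha\sigma^2}{2}+\frac{\alpha\bar\sigma^2}{4}.\tag{25}$$

*Proof.* Equations (8) and (9) preserve (7). The vectors $\Delta^cx$ and $H^{-1}\Delta^cs/\mu$ are $H$-orthogonal, their sum is $d$, and $\|d\|_H=\sigma$. Put

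$$h=\alpha\Delta^cx+\beta\Delta^fx,\qquad k=(\alpha\Delta^cs+\beta\Delta^fs)/\mu .$$

Since $\beta\omega\le2\alpha\bar\sigma$, both $\|h\|_H$ and $\|k\|_{H^{-1}}$ are at most $3\alpha\bar\sigma$. The block lengths therefore satisfy $\sum\ell_j^2\le18\alpha^2\bar\sigma^2$. As $\sigma_j\le\bar\sigma$, (10) gives $\ell_j\le5c_1\rho_j/p$, so Theorem 4 applies to every block.

Now sum over the blocks. We have $\langle q,h\rangle+\langle k,d\rangle=\langle Hh+k,d\rangle=\alpha\sigma^2$. The remainders add up to at most $18C_0c_1\alpha\bar\sigma^2\le\alpha\bar\sigma^2/4$. ∎

### 4.2. Upper Bound for the Feasibility Steps

We do not bound $\omega$ at each iteration. Instead we show that a large $\omega$ forces a large increase of the linear function

$$P(x,s)=\langle s,\bar x\rangle+\langle\bar s,x\rangle,\qquad \bar x=x^0-x^*\in K,\quad\bar s=s^0-s^*\in K^* .$$

The first inequality below is the usual bound on infeasible iterates; compare [2,3].

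**Lemma 6.** *Under Assumption (A), every iterate satisfies*

$$0\le P\le\frac{\langle s,x\rangle}{\nu}+n\zeta^2.$$

*If $\beta\omega=2\alpha\bar\sigma$ in an inner iteration, then*

$$P^+-P\ge\tfrac12\mu\beta\omega^2-\beta n\zeta^2 .$$

*Proof.* We have $n\zeta^2=\langle s^0,x^0\rangle=\langle s^*,\bar x\rangle+\langle\bar s,x^*\rangle+\langle\bar s,\bar x\rangle$, and all three terms are nonnegative.

By (7), $x-x^*-\nu\bar x\in\ker A$ and $s-s^*-\nu\bar s\in\operatorname{range}A^T$. Expanding the inner product of these two orthogonal vectors gives

$$\nu P+\langle s,x^*\rangle+\langle s^*,x\rangle\le\langle s,x\rangle+\nu n\zeta^2 .$$

This proves the first claim.

By (9), $\Delta^fx+\bar x\in\ker A$ and $\Delta^fs+\bar s\in\operatorname{range}A^T$. Orthogonality and $\Delta^fs=-\mu H\Delta^fx$ give

$$P(\Delta^fx,\Delta^fs)=\mu\omega^2-\langle\bar s,\bar x\rangle\ge\mu\omega^2-n\zeta^2,$$

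$$P(\Delta^cx,\Delta^cs)=\mu\big\langle H\Delta^fx,\ \Delta^cx-H^{-1}\Delta^cs/\mu\big\rangle\ge-\mu\omega\sigma .$$

Multiply the first relation by $\beta$ and the second by $\alpha$, add, and use $\alpha\sigma\le\beta\omega/2$. ∎

### 4.3. Iteration Bound

**Theorem 7.** *Let Assumption (A) hold, and let $p\ge2$, $1\le M\le\sqrt n$ and $0<\theta<1$. Suppose that (4) is solved exactly. Then the algorithm of Figure 1 returns $x\in\operatorname{int}K$, $y$ and $s\in\operatorname{int}K^*$ with*

$$\max\{\langle s,x\rangle,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\le\varepsilon$$

*after at most*

$$O\left(\frac{p\sqrt n}{1-\theta}\Big(\frac{\sqrt n}{M}\Big)^{1/p}\Big\lceil\frac1\theta\log\frac{E_0}{\varepsilon}\Big\rceil\right)$$

*inner iterations. For $\theta=1/2$ and $L=\lceil\log(E_0/\varepsilon)\rceil$, this gives:*

- $O(p\,n^{(p+1)/(2p)}L)$ *for the kernel $\psi_p$, that is, for $M=1$;*
- $O(\sqrt n\,\log(2n)\,L)$ *for $\psi_p$ with $p=2+\log n$;*
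- $O(\sqrt n\,L)$ *for $p=2$ and $M=\sqrt n$.*

*Proof.* Initially $s^0/\mu^0=-F'(x^0)$, so $\Psi=0$. Hence, before every update of $\mu$, we have $\Psi\le n$ and $\nu=\mu/\zeta^2$. Lemma 3(2) then gives $\langle s,x\rangle\le6n\zeta^2\nu$. Each main iteration multiplies $\nu$ by $1-\theta$. So the required accuracy is reached after at most $\lceil\theta^{-1}\log(E_0/\varepsilon)\rceil$ main iterations.

Fix one main iteration and put $\tilde n=n/(1-\theta)$. By Lemma 3(3), just after the update of $\mu$,

$$\Psi\le n+\frac{3n\theta}{1-\theta}\le3\tilde n .$$

Let $\alpha_0\le1$ be the value of $\alpha$ at $\bar\sigma=\sqrt{2n}$. Consider any finite initial sequence of inner iterations. Let $N_1$ of them have $\sigma^2<2n$, and let $N_2$ have $\sigma^2\ge2n$.

If $\sigma^2<2n$, then $\Psi<n$ by Lemma 3(1), and by (25) the step increases $\Psi$ by at most $\alpha_0n/2$. If $\sigma^2\ge2n$, the step decreases $\Psi$ by at least $\alpha\sigma^2/4$. This is at least $\alpha_0n/2$, because $\alpha\sigma^2$ increases with $\sigma$.

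It follows that $\Psi\le3\tilde n$ throughout, and hence $\langle s,x\rangle\le14\tilde n\mu$. Since $\Psi\ge0$, it also follows that

$$N_2\le N_1+\frac{6}{\alpha_0(1-\theta)}.\tag{26}$$

To bound $N_1$, let $\mathcal I$ be the set of iterations after which $\nu>\mu/\zeta^2$ still holds. These iterations come first, and each of them has $\beta\omega=2\alpha\bar\sigma$. An iteration with $\sigma^2<2n$ starts with $\Psi<n$, so it is performed only if $\nu>\mu/\zeta^2$. Thus all but at most one of these $N_1$ iterations lie in $\mathcal I$.

If $\mathcal I$ is nonempty, Lemma 6 gives $P\le15\tilde n\zeta^2$ after its last iteration. The total decrease of $\nu$ satisfies

$$\sum_{\mathcal I}\beta\le\min\Big\{1,\ \frac{\mu}{(1-\theta)\zeta^2}\Big\}.$$

Summing the second inequality of Lemma 6 therefore gives $\sum_{\mathcal I}\beta\omega^2\le32\tilde n\zeta^2/\mu$. By the Cauchy–Schwarz inequality,

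$$(N_1-1)\,2\alpha_0\sqrt{2n}\le\sum_{\mathcal I}\beta\omega\le\Big(\sum_{\mathcal I}\beta\Big)^{1/2}\Big(\sum_{\mathcal I}\beta\omega^2\Big)^{1/2}\le\frac{\sqrt{32n}}{1-\theta}.$$

So $N_1\le1+2/(\alpha_0(1-\theta))$. With (26), the inner loop stops after at most $12/(\alpha_0(1-\theta))$ iterations. Finally, (10) and $M\le\sqrt n$ give $1/\alpha_0=O(p\sqrt n(\sqrt n/M)^{1/p})$. ∎

**Remark 8.** Once $\nu=\mu/\zeta^2$, the proof uses only the decrease of $\Psi$. From that point on, any line search along (8) that does at least as well as (10) may be used.

**Remark 9.** For $M=1$, the NT scaling may replace (6) on semidefinite blocks. In the NT-scaled space, where both iterates equal $V$, we have $H=I$ and $d=q=V^{-p}-V$. Also $\lambda_{\min}(V)\ge\rho$, because $|\psi_p'(v_i)|\le\sigma$. By [6], the barrier after a scaled step $(D_X,D_S)$ is at most

$$\tfrac12\operatorname{Tr}\psi_p(V+D_X)+\tfrac12\operatorname{Tr}\psi_p(V+D_S).$$

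Since $\psi_p''(t)\le1+8p\rho^{-p-1}$ for $t\ge\rho(1-1/p)$, Taylor's theorem gives the conclusion of Theorem 4. The later proofs use only that conclusion and $Hd=q$. So, after adjusting the absolute constants, Theorem 7 also holds for the direction $D_X+D_S=V^{-p}-V$ of [1], taken with $p\ge2$ and the step lengths (10).

## 5. Concluding Remarks

We have extended the barriers of the kernels $\psi_p$, $p\ge2$, and of a two-scale variant to all proper convex cones. Under Assumption (A), they give large-update infeasible algorithms whose iteration bounds have the factors $\sqrt n\log n$ and $\sqrt n$, respectively, for suitable parameters.

The range $p\in[0,1]$ studied in [1] is not covered by Theorem 7, but it has a natural place in the construction. The derivative of $-uF'(x+ud)$ with respect to $u$ is $F''(x+ud)x$. So for $M=1$, equation (11) reads $s=\mathbb E[F''(x+Td)]\,x$, where $T$ has the beta distribution with parameters $(\gamma,2-\gamma)$. This equation makes sense for all $p>0$. At $p=1$ it gives the Hessian-integral scaling of [12]. As $p\downarrow0$, $T$ concentrates at $1$, and the equation becomes the NT equation $s=F''(x+d)x$.

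Our bounds count iterations. Problem (4) reduces to eigenvalue and scalar computations on semidefinite blocks, and to problems of fixed size on products of low-dimensional cones, such as exponential and power cones. On a large nonsymmetric block it may be expensive. An analysis with inexact solutions of (4) remains open.
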